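\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\RR{\mathbb{R}}
\def\TT{\mathbb{T}}
\def\Id{{\rm Id}}
\def\dd{{\rm d}}
\def\1{\mathbf{1}}

\begin{document}
\title{On Multidimensional Score-Function Processes\\ and Distribution Free Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a one-dimensional parameter, a change of time turns the limit score-function process into a Brownian bridge. For a parameter of dimension $d\geq2$ the limit depends on a whole path of information matrices, and the usual supremum tests are calibrated by simulation. We show that one scalar clock $\ell$, the difference of the log-determinants of the past and the future information, removes this dependence. If $Z(t)$ is the score statistic for a change at $t$, then $\sup_t[Z(t)-|\ell(t)|]$ has the same explicit law for every information path. Under a mild growth condition no other symmetric penalty has this property. For the classical statistic $\sup_tZ(t)$ we prove an explicit bound on the level, which holds for all paths and is sharp in the tail for each of them. This gives asymptotically distribution free goodness-of-fit tests, in any parameter dimension, for small noise diffusions, ergodic diffusions, Poisson processes, nonlinear AR time series and i.i.d.\ observations.
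\end{abstract}

\noindent MSC Classification: 62M02, 62G10, 62G20, 60G15.

\bigskip
\noindent{\sl Key words: score-function process, goodness-of-fit tests, asymptotically distribution free tests, change of time, threshold models, boundary crossing.}

\section{Introduction}

This work concerns goodness-of-fit (GoF) tests for stochastic processes whose law under the null hypothesis depends on an unknown $\vartheta\in\Theta$, where $\Theta\subset\RR^d$ is open. We look for tests which are {\it asymptotically distribution free} (ADF): the limit law of the statistic may depend on $d$, but not otherwise on the model or on $\vartheta$.

We begin with the case $d=1$. Accumulate the normalized score over the observations whose time, or whose state, does not exceed $t$, and substitute the maximum likelihood estimator (MLE) for $\vartheta$. With the index set written as $[0,1]$, this {\it score-function process} converges to
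$$
U(t)=M(t)-I(t)I(1)^{-1}M(1).
$$
Here $M$ is a Gaussian martingale, and its covariance $I(t)$ is the accumulated Fisher information. Kutoyants \cite{Kut14} observed that for $d=1$ the process $U$, in the time $I(t)/I(1)$, is a multiple of the Brownian bridge. He deduced ADF tests for four models of stochastic processes, and noted that the construction fails for i.i.d.\ observations.

For $d\geq2$ the argument works if all the matrices $I(t)$ are proportional, but typically they do not even commute. Hjort and Koning \cite[Section 5]{HK} met this obstacle for regressors which depend on time and left it open. It is also the reason why the standard tests for a threshold \cite{C90,H96}, and for a structural change with nonstationary regressors \cite{H00a}, have no universal critical values. These tests use the supremum of
\begin{equation}\label{Z}
Z(t)=U(t)^\top V(t)^{-1}U(t),\qquad V(t)=I(t)-I(t)I(1)^{-1}I(t),
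\end{equation}
which is the common limit of the score, Wald and likelihood ratio statistics for a change of the parameter at $t$.

Our goal is to show that a single scalar clock still suffices. It is
\begin{equation}\label{l}
\ell(t)=\ln\det I(t)-\ln\det K(t),\qquad K(t)=I(1)-I(t).
\end{equation}
Below $\eta,\eta_1,\eta_2$ are standard exponential variables, independent of each other and of the chi-square variables added to them. We prove three facts.

First, for every $d$ and every continuous information path,
\begin{equation}\label{main}
\Delta=\sup_t\,\bigl[Z(t)-|\ell(t)|\bigr]\ \sim\ \chi^2_{d+2}+\eta .
\end{equation}
The reason is that, for any point $a$, the process $Z(t)-Z(a)-|\ell(t)-\ell(a)|$ is a two-sided Wiener process with drift, run in a random time. This remains exactly true if the parameter changes at $a$ by an arbitrary amount (Theorem \ref{T1}).

Second, the same clock calibrates the classical test. Let $P_I(L,u)$ be the probability that $Z$ exceeds $u$ in a window of $\ell$-length $L$. Let $P_*(L,u)$ be this probability for proportional matrices, the case tabulated by Andrews \cite{An}. Then for all $d,L,u$ and all paths
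$$
P_I(L,u)\leq 2P_*(L/2,u)-\Pb(\chi_d^2>u),
$$
and the ratio of the two sides tends to 1 as $u\to\infty$, uniformly in the path (Theorem \ref{T2}). For $d=2$ and the usual window, the threshold $12.2$ gives level at most $5\%$ for every path. The tabulated threshold for the proportional case is about $11.8$.

Third, the form of \eqref{main} is forced. For $d\geq2$, consider penalties which are continuous functions of $I(t)$, treat the two directions of time alike and satisfy a mild growth condition. Among them only $|\ell|+{\rm const}$ gives a distribution free supremum (Theorem \ref{T3}).

We then show that the empirical version of $\Delta$ converges to the law \eqref{main} for the four classes of processes considered in \cite{Kut14}, now with any $d$. The same holds for i.i.d.\ observations, with $d+1$ in place of $d$.

ADF tests with several parameters can also be built by the martingale or unitary transformations of Khmaladze \cite{Kh81,Kh16}; see \cite{CKL} for point processes. These methods replace the process by another one and do not calibrate $Z$ itself. Self-normalized change-point tests under nonstationarity are studied in \cite{HM}.

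The martingale behind Theorem \ref{T1} is the flat mixture of Robbins and Siegmund \cite{RS}. It is used for sequential monitoring in \cite{CSW}, and vector mixtures with determinants appear in \cite{PKL}. We apply it to the bridge $U$ in both directions of time. The tail of $P_*$ was found by DeLong \cite{DL}, and a quantity equivalent to $\ell$ occurs in Chan's heuristic approximation for threshold autoregression \cite{C91}. The proof of the bound in Theorem \ref{T2} is related to the Dirichlet form estimates for time-homogeneous reversible processes \cite{KV} and to the noncommutative union bound \cite{Gao}. To our knowledge the law \eqref{main}, the comparison of $P_I$ with $P_*$ and the uniqueness are new.

\section{Limit Score-Function Process}

Symmetric matrices are ordered as quadratic forms. An {\it information path} is a continuous nondecreasing family of symmetric $d\times d$ matrices $I(t)$, $0\leq t\leq1$, such that $I(0)=0$ and the open interval
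$$
\TT=\{t:\ I(t)>0,\ K(t)>0\}
$$
is not empty. The function $\ell$ is continuous, nondecreasing and maps $\TT$ onto $\RR$. It is constant only where $I$ is constant. Hence on $\TT$ the processes below can be regarded as continuous functions of $\ell$.

\subsection{Change of Time}

Let $M$ be a continuous centered Gaussian process with independent increments and covariance $I(t)$. Fix $a\in\TT$ and put
$$
Y(t)=M(t)+I(t)\beta+I(t\wedge a)\,\delta,\qquad U(t)=Y(t)-I(t)I(1)^{-1}Y(1).
$$
The vector $\delta\in\RR^d$ is the change of the parameter at $a$, and the null hypothesis is $\delta=0$. The vector $\beta$ may be random; it cancels in $U$. We define $Z$ by \eqref{Z}. With $\bar Y(t)=Y(1)-Y(t)$ it can also be written as
\begin{equation}\label{Z2}
Z(t)=Y(t)^\top I(t)^{-1}Y(t)+\bar Y(t)^\top K(t)^{-1}\bar Y(t)-Y(1)^\top I(1)^{-1}Y(1).
\end{equation}
Introduce the random time
$$
\tau(t)=\int_a^tU(s)^\top V(s)^{-1}\,\dd I(s)\,V(s)^{-1}U(s),\qquad t\in\TT .
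$$

\begin{theorem}\label{T1}
For every information path, every $a\in\TT$ and every $\delta$, the function $\tau$ maps $\TT$ onto $\RR$ almost surely, and
\begin{equation}\label{rep}
Z(t)-Z(a)-|\ell(t)-\ell(a)|=2W(\tau(t))-|\tau(t)|,\qquad t\in\TT,
\end{equation}
where $W$ is a two-sided Wiener process independent of $U(a)$. The suprema of \eqref{rep} over $t\leq a$ and over $t\geq a$ are therefore $2\eta_1$ and $2\eta_2$, independent of $U(a)$. If $\delta=0$, then \eqref{main} holds with the supremum taken over $\TT$.
\end{theorem}

{\bf Proof.} The functions $Z,\ell,\tau$ are invariant under linear changes of the parameter, so we take $I(1)=\Id$. Then $I(t)$ and $K(t)$ commute for each $t$, and $V=IK$. The matrix
$$
J(t)=I(t)K(t)^{-1}=K(t)^{-1}-\Id
$$
is nondecreasing, and $\ell=\ln\det J$.

Let first $\delta=0$. For $s\leq t$ we have $\Ex\,U(s)U(t)^\top=I(s)K(t)$. Hence $B(t)=K(t)^{-1}U(t)$ satisfies $\Ex\,B(s)B(t)^\top=J(s)$, and so it has independent increments. Moreover $Z=B^\top J^{-1}B$, which gives
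\begin{equation}\label{N}
N(t)=e^{[Z(t)-\ell(t)]/2}=(2\pi)^{-d/2}\int_{\RR^d}\exp\Bigl\{v^\top B(t)-\frac12v^\top J(t)v\Bigr\}\dd v .
\end{equation}
By Tonelli's theorem $N(t)/N(a)$, $t\geq a$, is a positive continuous martingale in the filtration of $B$. Since $Z(t)\sim\chi^2_d$ and $\ell(t)\to\infty$ at the right end of $\TT$, this martingale tends to zero in probability, and hence almost surely.

By the It\^o formula $\dd N/N=(J^{-1}B)^\top\dd B$. As $\dd J=K^{-1}\dd I\,K^{-1}$ and $K^{-1}J^{-1}B=V^{-1}U$, the quadratic variation of $\int_a^t\dd N/N$ is $\tau(t)$. It tends to infinity, because otherwise $N$ would have a positive limit. The Dambis--Dubins--Schwarz theorem now gives
$$
\ln\frac{N(t)}{N(a)}=W_+(\tau(t))-\frac{\tau(t)}2,\qquad t\geq a,
$$
with a Wiener process $W_+$ independent of $(U(s),s\leq a)$.

The reversal $t\mapsto1-t$ exchanges $I$ and $K$, changes the signs of $U$ and $\ell$, and preserves $Z$. So the same argument gives \eqref{rep} for $t\leq a$. The Wiener process $W_-$ obtained there is a function of $(U(s),s\leq a)$ and is independent of $U(a)$. Thus $W_+$, $W_-$ and $U(a)$ are independent.

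For general $\delta$ the mean of $U(t)$ equals ${\rm Cov}(U(t),U(a))\,\delta$. The law of $U$ then has the density $\exp\{\delta^\top U(a)-\delta^\top V(a)\delta/2\}$ with respect to its law for $\delta=0$. This density depends on $U(a)$ only, so it changes neither the law of $W$ nor the independence.

Finally, $\sup_{s\geq0}[2W(s)-s]\sim2\eta$. For $\delta=0$ choose $a$ with $\ell(a)=0$. Then $\Delta=Z(a)+2\max(\eta_1,\eta_2)$, and $2\max(\eta_1,\eta_2)\sim\chi_2^2+\eta$. \hfill$\Box$

\bigskip

We denote by $c_\alpha$ the solution of $\Pb(\chi^2_{d+2}+\eta>c_\alpha)=\alpha$. For $d=2$ we have $\Pb(\Delta>x)=xe^{-x/2}+e^{-x}$ and $c_{0.05}\approx10.74$.

\bigskip

{\bf Example.} Let $h\in L^2([0,1];\RR^d)$ be known, with $\TT\neq\emptyset$ for $I(t)=\int_0^thh^\top\dd s$. Suppose that we observe
$$
\dd X_t=h(t)^\top\bigl[\vartheta_1\1_{\{t\leq a\}}+\vartheta_2\1_{\{t>a\}}\bigr]\dd t+\varepsilon\,\dd W_t,\qquad a\in\TT .
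$$
Put $Y(t)=\varepsilon^{-1}\int_0^th\,\dd X$. The test $\1_{\{\Delta>c_\alpha\}}$ of the hypothesis $\vartheta_1=\vartheta_2$ has size exactly $\alpha$ for every $\varepsilon$ and $h$. Moreover the set
$$
\Bigl\{b\in\TT:\ \sup_t\bigl[Z(t)-Z(b)-|\ell(t)-\ell(b)|\bigr]\leq-2\ln\bigl(1-\sqrt{1-\alpha}\bigr)\Bigr\}
$$
contains $a$ with probability exactly $1-\alpha$ for all $\vartheta_1,\vartheta_2$. Without the term in $\ell$ this is the likelihood ratio set of \cite{Si,H00b,HLS}. Its calibration by the same constant is a limit for large changes; for the difficulties caused by small changes see \cite{EM}.

\subsection{Statistic Without Penalty}

From now on $\delta=0$. The penalty in $\Delta$ costs power against deviations near the ends of $\TT$, so we also treat the classical statistic. For $s_0<s_1$ and $L=s_1-s_0$ put
$$
P_I(L,u)=\Pb\Bigl(\sup_{s_0\leq\ell(t)\leq s_1}Z(t)>u\Bigr),\qquad
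q(u)=\frac{(u/2)^{d/2}e^{-u/2}}{\Gamma(d/2+1)},
$$
and $Q(u)=\Pb(\chi_d^2>u)$. For $I(t)=t\,\Id$ the first probability does not depend on $s_0$, and it is the $P_*(L,u)$ of the Introduction. Let $\Phi(x)={}_1F_1(2d/L;\,d/2;\,x)$ be Kummer's function.

\begin{theorem}\label{T2}
{\rm(a)} For every information path, every window and every $u>0$,
\begin{equation}\label{bound}
P_I(L,u)\ \leq\ Q(u)+\frac L2\,q(u)\,\frac{\Phi'(u/2)}{\Phi(u/2)}\ \leq\ 2P_*(L/2,u)-Q(u).
\end{equation}
If $L\geq4$, then $\Phi'(u/2)\leq\Phi(u/2)$.

{\rm(b)} Let $p$ be continuous on $[s_0,s_1]$. As $u\to\infty$, uniformly over all information paths,
\begin{equation}\label{tail}
\frac1{q(u)}\,\Pb\Bigl(\sup_{s_0\leq\ell(t)\leq s_1}\bigl[Z(t)-p(\ell(t))\bigr]>u\Bigr)\longrightarrow\frac12\int_{s_0}^{s_1}e^{-p(s)/2}\,\dd s .
\end{equation}
In particular all three terms in \eqref{bound} are equivalent to $Lq(u)/2$.
\end{theorem}

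{\bf Proof.} (a) The process $\zeta=J^{-1/2}B$ is Markov and $Z=|\zeta|^2$. Each $\zeta(t)$ has the standard Gaussian law $\gamma$ on $\RR^d$. Norms below are those of $L^2(\gamma)$. Let $D=\{y:|y|^2\leq u\}$, take points $t_0<\dots<t_m$ of the window, and set
$$
v_i(y)=\Pb\bigl(\zeta(t_0),\dots,\zeta(t_i)\in D\ \big|\ \zeta(t_i)=y\bigr).
$$
Then $v_0=\1_D$ and $v_i=\1_D\,T_iv_{i-1}$, where $T_iv(y)=\Ex[v(\zeta(t_{i-1}))\,|\,\zeta(t_i)=y]$.

The cross-covariance of $\zeta(t_{i-1})$ and $\zeta(t_i)$ is $J(t_{i-1})^{1/2}J(t_i)^{-1/2}$. Write its singular values as $e^{-r_1},\dots,e^{-r_d}$, so that
$$
r_k\geq0,\qquad r_1+\dots+r_d=\frac12\bigl[\ell(t_i)-\ell(t_{i-1})\bigr].
$$
Use the two bases of singular vectors as coordinates at the two times. By Mehler's formula $T_i$ multiplies the Hermite coefficient with multi-index $\nu$ by $e^{-r\cdot\nu}$.

Let $\phi$ be a radial Lipschitz function which vanishes outside $D$. Its Hermite coefficients $\phi_\nu$ are the same in all orthonormal coordinates, and
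$$
\sum_\nu\nu_k\phi_\nu^2=\|\partial_k\phi\|^2=2{\cal E},\qquad{\cal E}=\frac{\|\nabla\phi\|^2}{2d}.
$$
For $0<\rho\leq1$ and real $x,z$, maximization in $x$ gives
$$
(\rho x-2z)^2-(x-2z)^2\leq4z^2\,\frac{1-\rho}{1+\rho}\leq2z^2\ln\frac1\rho .
$$
Applying this to each coefficient we obtain
$$
\|v_i-2\phi\|^2\leq\|T_iv_{i-1}-2\phi\|^2\leq\|v_{i-1}-2\phi\|^2+2{\cal E}\bigl[\ell(t_i)-\ell(t_{i-1})\bigr].
$$
The path now enters through $\ell$ only. Summation gives
$$
\|v_m-2\phi\|^2-\|\1_D-2\phi\|^2\leq2L{\cal E}.
$$
On $D$ put $g=1-v_m$ and $\psi=1-\phi$. The left side equals $\int_D(2g+g^2-4g\psi)\,\dd\gamma$, and $g^2-4g\psi\geq-4\psi^2$. Therefore
\begin{equation}\label{cap}
\Pb\bigl(\max_iZ(t_i)>u\bigr)-Q(u)=\int_Dg\,\dd\gamma\leq2\int_D\psi^2\dd\gamma+L{\cal E}.
\end{equation}
By the continuity of $Z$ the same bound holds for $P_I(L,u)-Q(u)$.

Let ${\cal L}=(2d)^{-1}(\nabla^2-y\cdot\nabla)$. On functions of $x=|y|^2/2$ it acts as $d^{-1}[x\partial_x^2+(d/2-x)\partial_x]$. Choose $\psi(y)=\Phi(|y|^2/2)/\Phi(u/2)$ on $D$. By Kummer's equation ${\cal L}\psi=2\psi/L$, and $\psi=1$ on $\partial D$. Integration by parts gives
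$$
L{\cal E}=L\int_D(1-\psi)\,{\cal L}\psi\,\dd\gamma=2\int_D\psi(1-\psi)\,\dd\gamma .
$$
So the right side of \eqref{cap} is
$$
2\int_D\psi\,\dd\gamma=L\int_D{\cal L}\psi\,\dd\gamma=\frac L2\,q(u)\,\frac{\Phi'(u/2)}{\Phi(u/2)} .
$$
This is the first inequality. If $L\geq4$, then $2d/L\leq d/2$, and each coefficient in the power series of $\Phi'$ is at most the corresponding coefficient of $\Phi$.

For $I(t)=t\,\Id$ the process $\zeta$, in the time $\ell$, is the stationary Ornstein--Uhlenbeck process with generator ${\cal L}$. If $\sigma$ is its exit time from $D$, then $\psi(y)=\Ex_ye^{-2\sigma/L}$. Hence
$$
\int_D\psi\,\dd\gamma=\Ex\,P_*(L\eta/2,u)-Q(u).
$$
By stationarity, $P_*(L+b,u)-P_*(L,u)$ is the probability that $u$ is exceeded on $[-b,0]$ but not on $[0,L]$. It is nonincreasing in $L$, so $P_*(\cdot,u)$ is concave. Jensen's inequality gives the second inequality in \eqref{bound}.

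(b) Approximating $p$ from above and from below, we may suppose that $p\in C^1$. We use $s=\ell$ as the time. Put
$$
\Psi(s)=e^{[Z(s)-u-p(s)]/2},\quad\sigma=\inf\{s\geq s_0:\Psi(s)\geq1\},\quad m(s)=\Ex[\Psi(s);\sigma>s].
$$
We have $\Psi(s)=N(s)e^{[s-u-p(s)]/2}$, and on $\{\sigma>s_0\}$ the stopped process $\Psi$ is bounded by 1. Optional stopping gives
\begin{equation}\label{stop}
\Pb(s_0<\sigma\leq s_1)=m(s_0)-m(s_1)+\frac12\int_{s_0}^{s_1}[1-p'(s)]\,m(s)\,\dd s .
\end{equation}
The factor $e^{Z(s)/2}$ cancels the Gaussian density of $\zeta(s)$, so
$$
m(s)=(2\pi)^{-d/2}e^{-[u+p(s)]/2}\int_{\RR^d}\Pb(\sigma>s\,|\,\zeta(s)=y)\,\dd y .
$$
The integrand vanishes for $|y|^2\geq u+p(s)$. By Theorem \ref{T1}, $\sup_{[s_0,s]}Z\leq Z(s)+L+2\eta$ with $\eta$ independent of $\zeta(s)$. So for $|y|^2\leq u-\sqrt u$ the integrand tends to 1, uniformly in $y$, in $s$ and in the path. The formula for the volume of a ball now gives $m(s)/q(u)\to e^{-p(s)/2}$ uniformly. We substitute this in \eqref{stop}. In the limit the term with $p'$ cancels the two boundary terms, and $\Pb(\sigma=s_0)=Q(u+p(s_0))=o(q(u))$. This proves \eqref{tail} with $\geq u$ in place of $>u$. The two versions are equivalent, because $q(u+b)/q(u)\to e^{-b/2}$. \hfill$\Box$

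\bigskip

{\bf Example.} For $d=2$ and $L\geq4$ we get $P_I(L,u)\leq(1+Lu/4)\,e^{-u/2}$. In the proportional case the customary window $[0.15,0.85]$ has $L\approx6.94$. For this $L$ the bound at $u=12.2$ is below $0.05$.

\subsection{Uniqueness of the Penalty}

We normalize $I(1)=\Id$. On ${\cal D}=\{A:0<A<\Id\}$ write $\ell(A)=\ln\det A-\ln\det(\Id-A)$. A {\it penalty} is a continuous function $p$ on ${\cal D}$ such that $p(A)\geq r(|\ell(A)|)$ for some nondecreasing $r$ with $r(s)/\ln s\to\infty$. Some growth is needed by the law of the iterated logarithm. Put
$$
\Delta_p=\sup_{t\in\TT}\,[Z(t)-p(I(t))].
$$
For $d=1$ every $\Delta_p$ is distribution free.

\begin{theorem}\label{T3}
Let $d\geq2$, and suppose that $\Delta_p$ has the same law for all information paths with $I(1)=\Id$. Then $p$ is a function of $\ell$. If in addition $p(A)=p(\Id-A)$, then $p=|\ell|+{\rm const}$.
\end{theorem}

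{\bf Proof.} {\it The clock.} By Theorem \ref{T1} the supremum of $Z$ over an interval of $\ell$-length 1 is stochastically smaller than $\chi^2_{d+2}+1$. Hence for $u\geq1$ and large integers $k$
$$
\Pb\Bigl(\sup_{|\ell|\geq k}[Z-p]>u\Bigr)\leq2\sum_{j\geq k}\Pb\bigl(\chi^2_{d+2}>u+r(j)-1\bigr)\leq Cq(u)\sum_{j\geq k}e^{-r(j)/4}.
$$
The series converges. Together with \eqref{tail} this gives
\begin{equation}\label{tail2}
\frac{\Pb(\Delta_p>u)}{q(u)}\longrightarrow\frac12\int_\TT e^{-p(I(t))/2}\,\dd\ell(t)<\infty .
\end{equation}
So the integral is the same for all paths.

Any nondecreasing path from $0$ to $A\in{\cal D}$ can be completed by the segment from $A$ to $\Id$. Hence the integral $\Lambda(A)$ taken up to $A$ does not depend on the path either. Its derivative in a nonnegative definite direction $H$ is $e^{-p/2}\partial_H\ell$. Such directions span the symmetric matrices, so $\Lambda\in C^1$ and $\dd\Lambda=e^{-p/2}\dd\ell$.

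The map $A\mapsto\ln[A(\Id-A)^{-1}]$ is a diffeomorphism of ${\cal D}$ onto the symmetric matrices, and it carries $\ell$ into the trace. The level sets of $\ell$ are therefore connected hypersurfaces, and $\Lambda$ is constant on them. Thus $\Lambda$, and with it $p$, is a function of $\ell$.

{\it Reflection.} We now write $p=p(s)$, $s=\ell$. Under the additional assumption $p$ is even, and we take $p(0)=0$. Consider two paths. For the first, $J={\rm diag}(e^s,1,\dots,1)$ for all $s\in\RR$. The second is the same for $s\leq0$ and has $J={\rm diag}(1,e^s,1,\dots,1)$ for $s\geq0$. Outside $\TT$ both are completed by segments.

On each half-line only one coordinate of $\zeta$ moves. It is a stationary reversible Ornstein--Uhlenbeck process $O$ with correlation $e^{-|s|/2}$. Let
$$
F(z,x)=\Pb\Bigl(\sup_{s\geq0}\,[O_s^2-z^2-p(s)]\leq x\ \Big|\ O_0=z\Bigr),
$$
and let $\xi=(\xi_1,\dots,\xi_d)$ be the value of $\zeta$ at $s=0$. Given $\xi$, the past and the future are independent. With $F_i=F(\xi_i,u-|\xi|^2)$, the probability $\Pb(\Delta_p\leq u)$ is $\Ex F_1^2=\Ex F_2^2$ for the first path and $\Ex F_1F_2$ for the second. Hence $\Ex(F_1-F_2)^2=0$ for every $u$. By right continuity $F(\xi_1,\cdot)=F(\xi_2,\cdot)$ almost surely. So $F(z,\cdot)$ equals one distribution function $F$ for almost all $z$.

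It follows that $\Delta_p$ is stochastically larger than the sum of $\chi_d^2$ and an independent variable with law $F$. For each fixed $b\geq0$ we have $\Ex[e^{(\chi_d^2-u)/2};\chi_d^2\leq u-b]\sim q(u)$. Thus \eqref{tail2} implies
$$
c=\liminf_{x\to\infty}e^{x/2}[1-F(x)]<\infty .
$$

{\it The slope.} Given $O_0=z$, change the measure by the martingale $e^{(O_s^2-z^2-s)/2}$. By \eqref{N} with $d=1$, under the new measure $\tilde\Pb_z$
$$
e^{s/2}O_s=z+v\,(e^s-1)+W(e^s-1),
$$
where $v\sim{\cal N}(z,1)$ is independent of the Wiener process $W$. For $x>0$ let $\sigma$ be the first time at which $O_s^2-z^2-p(s)$ exceeds $x$, and put $w(s)=e^{[s-p(s)]/2}$. For almost all $z$
$$
e^{x/2}[1-F(x)]=\tilde\Ex_z[w(\sigma);\sigma<\infty].
$$
Fix $s_*>0$ and let $x\to\infty$, choosing such $z=z(x)$ with $x/z^2\to e^{s_*}-1$. Under $\tilde\Pb_z$ we have $O_s/z\to e^{s/2}$ locally uniformly, so $\sigma\to s_*$ in probability. Fatou's lemma gives $w(s_*)\leq c$, so $w$ is bounded. Bounded convergence then gives $e^{x/2}[1-F(x)]\to w(s_*)$. The left side does not involve $s_*$. Hence $w$ is constant, and $p(s)=|s|$. \hfill$\Box$

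\section{Score-Function Processes}

\subsection{Construction of the Tests}

For each model we shall define a normalized cumulative score $Y_n(\vartheta,t)$ and a cumulative information $I_n(\vartheta,t)$. Both are right continuous in $t$ and vanish at the left end of the index set, which we identify with $[0,1]$.

We assume that a $\sqrt n$-consistent estimator is available, for example the MLE. Let $\hat\vartheta_n$ be this estimator rounded to the lattice $n^{-1/2}\mathbb{Z}^d$ (Le Cam's discretization). Stochastic integrals are computed at the lattice points and $\hat\vartheta_n$ is substituted afterwards, so no anticipating integral arises.

Define $Z_n$ and $\ell_n$ by \eqref{Z2} and \eqref{l} from $\hat Y_n=Y_n(\hat\vartheta_n,\cdot)$ and $\hat I_n=I_n(\hat\vartheta_n,\cdot)$. With $\rho_n=(\ln n)^{-2}$ put
\begin{align*}
\TT_n&=\bigl\{t:\ \rho_n\hat I_n(1)\leq\hat I_n(t)\leq(1-\rho_n)\hat I_n(1)\bigr\},\\
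\Delta_n&=\sup_{t\in\TT_n}\bigl[Z_n(t)-|\ell_n(t)|\bigr],\qquad
\Delta_n^*=\sup_{t\in\TT_n,\ |\ell_n(t)|\leq L/2}Z_n(t).
\end{align*}
The statistics are set to zero where they are undefined.

Let $\vartheta$ be the true value and $M_n=Y_n(\vartheta,\cdot)$. We use the following conditions, in which $I$ is an information path.

\medskip
${\cal C}_1$. {\it For every nonrandom sequence $\vartheta_n=\vartheta+O(n^{-1/2})$ there are bounded vectors $\beta_n$ such that, uniformly in $t$,}
$$
Y_n(\vartheta_n,t)=M_n(t)+I(t)\beta_n+O_P(n^{-1/3}),\quad I_n(\vartheta_n,t)=I(t)+O_P(n^{-1/3}).
$$

${\cal C}_2$. {\it The finite-dimensional laws of $M_n$ converge to those of $M+I(\cdot)\beta$ for some random vector $\beta$.}

\medskip
${\cal C}_3$. {\it For all unit vectors $c$, all $s<t$ and all $x>0$,}
$$
\Pb\Bigl(\sup_{s\leq r\leq t}|c^\top[M_n(r)-M_n(s)]|>x\Bigr)\leq\frac C{x^4}\Bigl(c^\top[I(t)-I(s)]c+n^{-1/3}\Bigr)^2 .
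$$

\begin{proposition}\label{P1}
Under ${\cal C}_1$--${\cal C}_3$ we have $\Delta_n\Rightarrow\chi^2_{d+2}+\eta$. Thus the test $\1_{\{\Delta_n>c_\alpha\}}$ is ADF and has asymptotic size $\alpha$. Moreover $\limsup\Pb(\Delta_n^*>u)$ does not exceed the middle term of \eqref{bound}.
\end{proposition}

{\bf Proof.} With probability close to 1 the estimator $\hat\vartheta_n$ lies in a set of boundedly many lattice points. So ${\cal C}_1$ holds for $\hat\vartheta_n$ too, with $\beta_n=O_P(1)$. Condition ${\cal C}_3$, summed over a partition with small increments of ${\rm tr}\,I$, gives asymptotic equicontinuity of $M_n$. Hence ${\cal C}_2$ holds in the uniform topology.

Let $Z_n^0$ be given by \eqref{Z2} with $M_n$ and $I$. Uniformly on $\TT_n$, both $Z_n-Z_n^0$ and $\ell_n-\ell$ are $O_P(n^{-1/3}\rho_n^{-2})$. With probability tending to 1, $\TT_n$ contains any given compact part of $\TT$ and is contained in
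$$
\TT_n'=\{t:\ I(t)\geq n^{-1/3}\Id,\ K(t)\geq n^{-1/3}\Id\}.
$$
On compact parts of $\TT$ we have $Z_n^0\Rightarrow Z$. Since $Z$ is continuous in $\ell$, the assertion on $\Delta_n^*$ follows from Theorem \ref{T2}.

It remains to control the ends. Let $[s,t]$ be an interval of $\ell$-length 1 which meets $\TT_n'$, and let $r\in[s,t]$. The eigenvalues of $I(r)^{-1}I(t)$ are at least 1 and their product is at most $e$. So $I(t)\leq eI(r)$, and similarly $K(s)\leq eK(r)$. By \eqref{Z2}
$$
Z_n^0(r)\leq e\,|I(t)^{-1/2}M_n(r)|^2+e\,|K(s)^{-1/2}[M_n(1)-M_n(r)]|^2 .
$$
Apply ${\cal C}_3$ on $[0,t]$ to the eigenvectors of $I(t)$, and on $[s,1]$ to those of $K(s)$. All the eigenvalues are at least $n^{-1/3}$, so $\Pb(\sup_{[s,t]}Z_n^0>x)\leq Cx^{-2}$. Summing over the intervals $j\leq|\ell|\leq j+1$, $j\geq k$, we get
$$
\Pb\bigl(Z_n^0(t)>|\ell(t)|\ \text{for some}\ t\in\TT_n'\ \text{with}\ |\ell(t)|\geq k\bigr)\leq C/k .
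$$
At the point where $\ell=0$ the difference $Z_n^0-|\ell|$ is nonnegative. So, outside an event of probability $C/k+o(1)$, the region $|\ell|\geq k$ does not affect its supremum over $\TT_n$. Let $n\to\infty$, then $k\to\infty$, and apply Theorem \ref{T1}. \hfill$\Box$

\bigskip

For some models only the convergence $(Z_n,\ell_n)\Rightarrow(Z,\ell)$ on compact windows is known, as for linear autoregression \cite{C90}. This is enough for $\Delta_n^*$. It is also enough for $\Delta_n$ restricted to $|\ell_n|\leq k$. Indeed, $\sup_{\ell\geq k}[Z-\ell]\sim\chi^2_{d+2}-k$, so the restricted test has asymptotic size between $\alpha-2\Pb(\chi^2_{d+2}>c_\alpha+k)$ and $\alpha$.

Consider now {\it consistency}. Suppose that under an alternative $n^{-1/2}\hat Y_n(t)\to y(t)$ and $\hat I_n(t)\to I(t)$ in probability, where $I$ is an information path. If $y(t)\neq I(t)I(1)^{-1}y(1)$ at one point of $\TT$, then $\Delta_n\to\infty$. Let $\TT=(0,1)$, and let $y(1)=0$, which is the limit of the likelihood equation. Then only alternatives with $y\equiv0$ can be missed. For $d=1$ these are the invisible alternatives described in \cite{Kut14}.

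The following lemma will be used to verify the conditions. In it $\xi_n(g)$ is a random linear functional of a function $g$ on the index set, and $\mu_n$ is a nonrandom measure.

\begin{lemma}\label{L1}
Suppose that for disjoint intervals $A,A'$
\begin{align}
\Ex\,\xi_n(g\1_A)^2\xi_n(g\1_{A'})^2&\leq C\int_Ag^2\dd\mu_n\int_{A'}g^2\dd\mu_n,\label{m1}\\
\Ex\,\xi_n(g)^4&\leq CG_n,\qquad G_n=\Bigl(\int g^2\dd\mu_n\Bigr)^2+\frac1n\int g^4\dd\mu_n .\label{m2}
\end{align}
Then a right continuous version satisfies $\Pb(\sup_t|\xi_n(g\1_{\{\cdot\leq t\}})|>x)\leq C'x^{-4}G_n$.
\end{lemma}

{\bf Proof.} Put $S(t)=\xi_n(g\1_{\{\cdot\leq t\}})$. By \eqref{m1} and the Chentsov--Billingsley inequality \cite[Section 10]{Bi}, the variable $\sup_t\min(|S(t)|,|S(1)-S(t)|)$ exceeds $x$ with probability at most $Cx^{-4}(\int g^2\dd\mu_n)^2$. This variable plus $|S(1)|$ bounds $\sup_t|S(t)|$, and \eqref{m2} controls $S(1)$. \hfill$\Box$

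\bigskip

When $M_n(t)=\xi_n(h(\vartheta,\cdot)\1_{\{\cdot\leq t\}})$, we use the lemma twice. With $g=c^\top h\1_{(s,t]}$ it gives ${\cal C}_3$. With $g$ a coordinate of $h(\vartheta_n,\cdot)-h(\vartheta,\cdot)$ it gives, uniformly in $t$,
\begin{equation}\label{w}
\xi_n(h(\vartheta_n,\cdot)\1_{\{\cdot\leq t\}})=M_n(t)+O_P(n^{-1/2}).
\end{equation}

Below the dot denotes differentiation in $\vartheta$, and all bounds are uniform in a neighbourhood of the true value. In each model we assume that $\TT\neq\emptyset$ for the limit $I$. In other words, the index set can be cut into two parts with nonsingular information.

\subsection{Small Noise Diffusion Processes}

Under the hypothesis
$$
\dd X_t=S(\vartheta,t,X_t)\,\dd t+\varepsilon\sigma(t,X_t)\,\dd W_t,\qquad X_0=x_0,\quad0\leq t\leq1,
$$
and $n=\varepsilon^{-2}$. Suppose that $S,\dot S,\sigma$ are continuous and Lipschitz in $x$, and that $\dot S,\ddot S,\sigma^{\pm1}$ are bounded. With $h(\vartheta,s)=\dot S(\vartheta,s,X_s)/\sigma(s,X_s)$ put
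$$
Y_n(\vartheta,t)=\int_0^th(\vartheta,s)\,\frac{\dd X_s-S(\vartheta,s,X_s)\dd s}{\varepsilon\sigma(s,X_s)},\qquad I_n(\vartheta,t)=\int_0^thh^\top\dd s .
$$
Let $x_s$ be the solution for $\varepsilon=0$. Let $\bar h$ be $h(\vartheta,\cdot)$ with $x_s$ in place of $X_s$, and $I(t)=\int_0^t\bar h\bar h^\top\dd s$. Gronwall's lemma gives $\Ex\sup_s|X_s-x_s|^4\leq C\varepsilon^4$, and hence the same bound for $h-\bar h$.

Therefore $M_n(t)=\int_0^th\,\dd W$ converges to $\int_0^t\bar h\,\dd W$, which is ${\cal C}_2$. The Burkholder--Davis--Gundy inequality gives ${\cal C}_3$. Finally,
$$
Y_n(\vartheta_n,t)=\int_0^th(\vartheta_n,s)\,\dd W_s-\int_0^th(\vartheta_n,s)\,\frac{S(\vartheta_n,s,X_s)-S(\vartheta,s,X_s)}{\varepsilon\sigma(s,X_s)}\,\dd s .
$$
Doob's inequality and Taylor's formula give ${\cal C}_1$, with $\beta_n=\sqrt n(\vartheta-\vartheta_n)$ and remainders $O_P(\varepsilon)$.

\subsection{Ergodic Diffusion Processes}

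We observe a stationary solution of
$$
\dd X_s=S(\vartheta,X_s)\,\dd s+\sigma(X_s)\,\dd W_s,\qquad0\leq s\leq n .
$$
Suppose that $S,\dot S,\ddot S,\sigma^{\pm1}$ are continuous with polynomial majorants, and that $\limsup_{|x|\to\infty}{\rm sgn}(x)S(\vartheta,x)/\sigma(x)^2<0$. The index is now the state $x$. With $h=\dot S/\sigma$ put
\begin{align*}
Y_n(\vartheta,x)&=\frac1{\sqrt n}\int_0^nh(\vartheta,X_s)\1_{\{X_s\leq x\}}\frac{\dd X_s-S(\vartheta,X_s)\dd s}{\sigma(X_s)},\\
I_n(\vartheta,x)&=\frac1n\int_0^nhh^\top(\vartheta,X_s)\1_{\{X_s\leq x\}}\dd s=\int_{-\infty}^xhh^\top f_n^\circ\,\dd y .
\end{align*}
Here $f_n^\circ$ is the density of the normalized occupation measure. If $f$ is the invariant density, then by \cite[Proposition 1.11]{Kut04} there is $\kappa>0$ such that
\begin{equation}\label{lt}
\bigl(\Ex|f_n^\circ(y)-f(y)|^2\bigr)^{1/2}\leq Cn^{-1/2}e^{-\kappa|y|}.
\end{equation}
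So for each $g$ with a polynomial majorant, $\int|g|\,|f_n^\circ-f|\,\dd y=O_P(n^{-1/2})$. This gives the second part of ${\cal C}_1$ with $I(x)=\int_{-\infty}^xhh^\top f\,\dd y$. By the martingale central limit theorem it also gives ${\cal C}_2$.

Put $\xi_n(g)=n^{-1/2}\int_0^ng(X_s)\,\dd W_s$ and $\dd\mu_n=(f+n^{-1/2}e^{-\kappa|y|})\,\dd y$. The inequalities of Burkholder and Minkowski, with \eqref{lt}, give
$$
\Ex\,\xi_n(g)^4\leq C\,\Ex\Bigl(\int g^2f_n^\circ\,\dd y\Bigr)^2\leq C\Bigl(\int g^2\dd\mu_n\Bigr)^2 .
$$
This implies \eqref{m2} and, by the Cauchy--Schwarz inequality, \eqref{m1}. Thus ${\cal C}_3$ and \eqref{w} hold. The remaining term of $Y_n(\vartheta_n,x)$ is
$$
\sqrt n\int_{-\infty}^xh(\vartheta_n,y)\frac{S(\vartheta,y)-S(\vartheta_n,y)}{\sigma(y)}f_n^\circ(y)\,\dd y=I(x)\sqrt n(\vartheta-\vartheta_n)+O_P(n^{-1/2}),
$$
which completes ${\cal C}_1$.

\subsection{Periodic Poisson Processes}

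Let $X_1,\dots,X_n$ be the successive periods of a Poisson process of period 1. Its intensity $\lambda(\vartheta,s)$ is bounded, bounded away from zero, and has two bounded derivatives in $\vartheta$. With $h=\dot\lambda/\lambda$ put
$$
Y_n(\vartheta,t)=\frac1{\sqrt n}\sum_{j=1}^n\int_0^th(\vartheta,s)\,[\dd X_j(s)-\lambda(\vartheta,s)\dd s],\quad I_n(\vartheta,t)=\int_0^thh^\top\lambda\,\dd s .
$$
Let $\xi_n(g)$ be the same sum over $[0,1]$ with $g$ in place of $h$, and $\dd\mu_n=\lambda\,\dd s$. Independence of the increments gives \eqref{m1}, and
$$
\Ex\,\xi_n(g)^4=3\Bigl(\int g^2\dd\mu_n\Bigr)^2+\frac1n\int g^4\dd\mu_n .
$$
So ${\cal C}_3$ and \eqref{w} hold. The central limit theorem gives ${\cal C}_2$. Taylor's formula for $\lambda$, together with \eqref{w}, gives ${\cal C}_1$.

We have proved the following statement.

\begin{proposition}\label{P2}
For small noise diffusions, ergodic diffusions and periodic Poisson processes under the assumptions above, the conclusions of Proposition \ref{P1} hold in every dimension $d$.
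\end{proposition}

\section{Other Models}

\subsection{Nonlinear AR Process}

Let $X_j=S(\vartheta,X_{j-1})+\varepsilon_j$ be stationary, with i.i.d.\ innovations of known density $\varphi>0$. Suppose that $S,\dot S,\ddot S$ are bounded, and that $\omega=-\varphi'/\varphi$ is bounded together with its first two derivatives. Then $\Ex\,\omega(\varepsilon_1)=0$ and $\Ex\,\omega(\varepsilon_1)^2=\Ex\,\omega'(\varepsilon_1)=I_\varphi$. With $h=\dot S$ put
\begin{align*}
Y_n(\vartheta,x)&=\frac1{\sqrt n}\sum_{j=1}^nh(\vartheta,X_{j-1})\,\omega\bigl(X_j-S(\vartheta,X_{j-1})\bigr)\1_{\{X_{j-1}\leq x\}},\\
I_n(\vartheta,x)&=\frac{I_\varphi}n\sum_{j=1}^nhh^\top(\vartheta,X_{j-1})\1_{\{X_{j-1}\leq x\}} .
\end{align*}
Since $\ln\varphi$ is Lipschitz and $S$ is bounded, the transition density lies between $C^{-1}f(y)$ and $Cf(y)$, where $f$ is the invariant density. In particular the chain is uniformly ergodic. The martingale central limit theorem gives ${\cal C}_2$ with $I(x)=I_\varphi\int_{-\infty}^xhh^\top f\,\dd y$.

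Take $\xi_n(g)=n^{-1/2}\sum_jg(X_{j-1})\omega(\varepsilon_j)$ and $\dd\mu_n=f\,\dd y$. Burkholder's inequality and the upper bound on the transition density give \eqref{m2}. For \eqref{m1}, let $R_j,R_j'$ be the partial sums of $\xi_n(g\1_A)$ and $\xi_n(g\1_{A'})$. They never move at the same step, so their product is a martingale and
$$
\Ex(R_nR_n')^2=\frac{I_\varphi}n\sum_{j=2}^n\Ex\bigl[R_{j-1}^2(g^2\1_{A'})(X_{j-1})+R_{j-1}'^{\,2}(g^2\1_A)(X_{j-1})\bigr].
$$
We bound $R_{j-1}^2$ by $2R_{j-2}^2+Cn^{-1}(g^2\1_A)(X_{j-2})$, do the same for $R'$, and condition on the past up to $j-2$. This gives \eqref{m1}, and hence ${\cal C}_3$ and \eqref{w}.

For a bounded function $G\geq0$ the average $n^{-1}\sum_jG(X_{j-1},\varepsilon_j)\1_{\{X_{j-1}\leq x\}}$ is monotone in $x$ and has variance at most $C/n$. Chebyshev's inequality at $\lceil n^{1/3}\rceil$ equally spaced quantiles of $f$ shows that it is within $O_P(n^{-1/3})$ of its mean, uniformly in $x$. We apply this to the positive and negative parts of the entries of $hh^\top$ and $hh^\top\omega'$. Taylor's formula for $\omega$ and $S$, together with \eqref{w}, then gives ${\cal C}_1$.

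\begin{proposition}\label{P3}
The conclusions of Proposition \ref{P1} hold for this AR model.
\end{proposition}

\subsection{Independent Identically Distributed Observations}

Let $X_1,\dots,X_n$ have the density $f(\vartheta,x)>0$ and the distribution function $F(\vartheta,x)$, and let $\hat F_n$ be the empirical distribution function. The construction of \cite{Kut14} fails here because the fixed sample size adds a second projection to the limit. Since the dimension no longer matters, we can count this projection as one more parameter. Put $h=(1,\dot f^\top/f)^\top\in\RR^{d+1}$ and
\begin{align*}
Y_n(\vartheta,x)&=\sqrt n\int_{-\infty}^xh(\vartheta,y)\,\dd[\hat F_n(y)-F(\vartheta,y)],\\
I_n(\vartheta,x)&=\int_{-\infty}^xhh^\top(\vartheta,y)\,\dd F(\vartheta,y).
\end{align*}
Suppose that near the true value $|h|+|\dot h|\leq H(y)$, with $\int H^4\,\dd F(\vartheta,\cdot)$ bounded.

Take $\xi_n(g)=\sqrt n\int g\,\dd(\hat F_n-F)$ and $\mu_n=F$. The bound \eqref{m2} is standard. Let $R,R'$ be the centered values of $g\1_A$ and $g\1_{A'}$ at $X_1$. The left side of \eqref{m1} is at most $\Ex(RR')^2+3\,\Ex R^2\,\Ex R'^2$. Since $A$ and $A'$ are disjoint,
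$$
\Ex(RR')^2\leq9\int_Ag^2\dd F\int_{A'}g^2\dd F .
$$
So ${\cal C}_3$ and \eqref{w} hold. Taylor's formula for $f$, with $|\ddot f|\leq CH^2f$, gives ${\cal C}_1$ with $\beta_n=(0,\sqrt n(\vartheta-\vartheta_n)^\top)^\top$.

Let $e_1$ be the first coordinate vector. Then $\int_{-\infty}^xh\,\dd F=I(x)e_1$, and the central limit theorem gives
$$
M_n(x)\Longrightarrow M(x)-I(x)\,e_1e_1^\top M(\infty).
$$
This is ${\cal C}_2$: the extra term has the form $I(x)\beta$ and cancels in $Z$.

\begin{proposition}\label{P4}
For i.i.d.\ observations the conclusions of Proposition \ref{P1} hold with $d+1$ in place of $d$. In particular $\Delta_n\Rightarrow\chi^2_{d+3}+\eta$.
\end{proposition}

\end{document}
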